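# The geometry of a frequency spectrum determines the encoding cost of quantum machine learning models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The output of a variational quantum model is a Fourier-type sum whose frequencies are set by the data encoding. Whether a model can produce *all* bounded functions with given frequencies, using an observable of moderate norm, is a separate question. We answer it up to logarithmic factors for every origin-symmetric convex body $\Omega\subset\mathbb R^N$ of real frequencies, and for encodings by Hamiltonian evolutions whose generators commute within each block. The answer is a geometric quantity $\tau$ that depends on $\Omega$ and on the encoding. One encoding block of total time $16\tau$, with an observable of norm at most one, approximates any $[-1,1]$-valued function with frequencies in $\Omega$ to error $1/3$ on any given bounded set. Conversely, models that do this with observables of polynomial norm need time of order at least $\tau/\ln^4N$, whatever their width, number of layers and trainable unitaries. If $\Omega$ is the convex hull of the encoding's own spectrum, then $\sqrt N\le\tau\le N$. For permutation- and sign-invariant spectra, $\tau$ depends on $\Omega$ only through its inscribed Euclidean ball.

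---

A variational quantum model loads an input $x\in\mathbb R^N$ into a circuit and returns the expectation value of an observable. If the input enters through Hamiltonian evolutions, the result is a sum $\sum_\omega c_\omega e^{i\omega\cdot x}$, with frequencies fixed by the eigenvalues of the generators [1, 2]. Schuld, Sweke and Meyer [1] showed that a suitable state and observable produce any coefficients on these frequencies, and deduced that quantum models are universal. Since then the frequency spectrum has been the usual measure of expressivity.

Their construction places the Fourier coefficients, multiplied by the dimension of the Hilbert space, into the entries of the observable. Such an observable can have exponentially large norm even when the target takes values in $[-1,1]$, and the norm governs how many shots a prediction needs. The question of Ref. [1], which function classes an encoding can express, therefore has a physical version. Given a set of frequencies, how much encoding is needed before every bounded function with those frequencies is available with a moderate observable?

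In this paper we answer this question for all origin-symmetric convex spectra, up to a factor $O(\ln^4N)$ when the observable has polynomial norm. We measure error uniformly on bounded sets of inputs, allow real frequencies, and require generators to commute within an encoding block. A near-optimal strategy turns out to be simple: estimate $x$ up to Gaussian noise of a well-chosen shape, and evaluate the target at the estimate. Our main result is that no quantum model does much better.

It follows that no such encoding covers its own convex spectrum in high dimension. Up to logarithms, it has to be repeated between $\sqrt N$ and $N$ times, depending on the shape of the spectrum. For instance, $L$ layers of Pauli rotations contain frequencies of total degree $NL$, but they cover all bounded functions only up to total degree about $L$.

Several earlier results bear on the problem. In one variable, a single qubit realises every bounded trigonometric polynomial [3]. In several variables there are explicit approximating circuits [4] and multivariate versions of quantum signal processing [5]. Sulimov and Lehmann bound individual Fourier coefficients of models with bounded observables [6]. Two lower bounds are closest to ours. Ref. [7] uses sum-of-squares pseudoexpectations to show that polynomials of degree $d$ in $m$ variables can need order $md$ queries, with a trade-off in the precision. Ambainis and Belovs [8] found bounded polynomials of logarithmic degree on $n$ bits that need about $n^{1/3}$ quantum queries. Each concerns one notion of degree and one type of query. We treat every pair of convex bodies, at constant error, with an upper bound that matches up to logarithms.

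Our methods also have precedents. The upper bound combines Fourier-sampling estimation [9] with kernel smoothing, as used for sums of squares in Ref. [10]. The lower bound is a form of the adversary method [11]. It borrows a purified input register from Ref. [12], random matrices restricted to low levels from Ref. [13], and successive random reweightings from stochastic localisation [14].

Section I sets up models, costs and targets. Section II introduces $\tau$, proves the upper bound and computes examples. Section III states the main theorem and outlines its proof, and Section IV draws practical conclusions. The remaining proofs are in the appendices.

## I. Quantum models with an encoding budget

A *quantum model* is a function
$$
f(x)=\langle0|U^\dagger(x)MU(x)|0\rangle,\qquad U(x)=W^{(q+1)}S_q(x)W^{(q)}\cdots S_1(x)W^{(1)} .
$$
The Hilbert space has any finite dimension, the $W^{(i)}$ are arbitrary unitaries, and $M$ is Hermitian. Each encoding block is generated by commuting Hamiltonians $H_{i,1},\dots,H_{i,N}$, so that
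$$
S_i(x)=\exp\Big(-\mathrm i\sum_k x_kH_{i,k}\Big)=\sum_a e^{-\mathrm i\,\omega_{i,a}\cdot x}P_{i,a}
$$
with joint eigenvalues $\omega_{i,a}\in\mathbb R^N$ and spectral projections $P_{i,a}$. Different blocks need not commute. This includes the sequential and parallel models of Ref. [1].

By a *body* we mean a compact, convex, origin-symmetric set with nonempty interior. A body $B$ has a norm $\|\cdot\|_B$, of which it is the unit ball, a support function $h_B(v)=\max_{\omega\in B}\omega\cdot v$, and a Gaussian width $w(B)=\mathbb E\,h_B(\xi)$. Throughout, $\xi$ is a standard Gaussian vector, $\mathbb D$ is the Euclidean unit ball, and $c,C$ are positive absolute constants.

We describe the available encoding by a body $B$, and define the *cost* of a model as
$$
L=\sum_{i=1}^q\max_a\|\omega_{i,a}\|_B .
$$
Three choices are common:

- For $B=\{\|\omega\|_\infty\le\frac12\}$, a layer with one Pauli rotation per feature costs $1$.
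- For $B=\{\|\omega\|_1\le\frac12\}$, each Pauli rotation of a feature costs $1$.
- For $B=\{\|\omega\|_2\le\frac12\}$, a Pauli rotation by a weighted input $v\cdot x$ costs $\|v\|_2$.

The cost is a total encoding time. Suppose that $B$ is the convex hull of the joint spectrum of a fixed block $S$. Any block of cost $L$ can be built from pieces $S(t_jx)$ with $t_j\ge0$ and $\sum_jt_j=L$. One writes each $\omega_a/L$ as a convex combination of joint eigenvalues of $S$, and feeds the corresponding eigenvectors into the pieces, controlled on $a$.

For a body $\Omega$, let $\mathcal F(\Omega)$ be the set of continuous functions $g:\mathbb R^N\to[-1,1]$ whose distributional Fourier transform is supported in $\Omega$. We study the following quantity.

> $L^*(\Omega,B,R)$ is the infimum of all $L$ such that, for every $g\in\mathcal F(\Omega)$ and every bounded set $\mathcal X\subset\mathbb R^N$, some model of cost at most $L$ with $\|M\|\le R$ satisfies $|f-g|\le1/3$ on $\mathcal X$.

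Our bounds also hold if the targets are restricted to finite Fourier sums with real frequencies (Appendix D).

A model of cost $L$ has its frequencies in $2LB$. Comparing spectra would thus suggest that $L^*$ is roughly the smallest $L$ with $\Omega\subset2LB$. In high dimension this can be far from the truth.

## II. The cost of covering a spectrum

### A. One Gaussian probe is enough

Suppose we estimate $x$ up to Gaussian noise with covariance $\Sigma\succ0$. Define
$$
b_\Omega(\Sigma)^2=\max\{\operatorname{tr}(Q\Sigma):Q\succeq0,\ Q^{1/2}\mathbb D\subset\Omega\},\qquad
p_B(\Sigma)^2=\mathbb E\,\|\Sigma^{-1/2}\xi\|_B^2 .
$$
The first number will bound how much the noise blurs a target, and the second the cost of the estimate. Their product does not change when $\Sigma$ is rescaled, and we set
$$
\tau(\Omega,B)=\inf_{\Sigma\succ0}\ b_\Omega(\Sigma)\,p_B(\Sigma). \tag{1}
$$
Both $\tau$ and $L^*$ are unchanged when the same invertible linear map is applied to $\Omega$ and $B$.

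**Proposition 1.** *Let $0<\eta<1$, let $g\in\mathcal F(\Omega)$ and let $\mathcal X$ be bounded. There is a model with one encoding block, cost at most $3\eta^{-3/2}\tau(\Omega,B)$ and $\|M\|\le1$, such that $|f-g|\le\eta$ on $\mathcal X$.*

*Proof.* Choose $\Sigma$ with $b_\Omega(\Sigma)^2=\eta$ and $p_B(\Sigma)\le1.1\,\tau/\sqrt\eta$. Lemma 1 in Appendix A gives vectors $v_i$ with
$$
\Sigma':=\sum_iv_iv_i^T\succeq\Sigma,\qquad \sum_ih_\Omega(v_i)^2\le\eta .
$$
Along a line with direction $v$, Bernstein's inequality bounds the second derivative of $g$ by $h_\Omega(v)^2$. Adding the independent centred terms $\xi_iv_i$ one at a time therefore gives
$$
\Big|\mathbb E\,g\Big(x+\sum_i\xi_iv_i\Big)-g(x)\Big|\le\eta/2 .
$$

Take the register $L^2(\mathbb R^N)$ with coordinate $\omega$. Prepare the positive wave function $\psi$ for which $\psi^2$ is the centred Gaussian density with covariance $\Sigma'^{-1}/4$. After multiplication by $e^{-\mathrm i\omega\cdot x}$, the Fourier-conjugate variable $y$ is Gaussian with mean $x$ and covariance $\Sigma'$. The observable $M=g(y)$ has norm at most one, and its expectation is the smoothed target above.

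Now restrict $\psi$ to $LB$ and renormalise, with $L=3\eta^{-3/2}\tau$. Since $p_B(\Sigma')\le p_B(\Sigma)$, the discarded probability is at most $p_B(\Sigma)^2/4L^2$. The output therefore changes by at most $p_B(\Sigma)/L<0.4\,\eta$.

Finally, divide $LB$ into small cells and replace $\omega$ in the phase by a fixed point of its cell. This changes the state arbitrarily little on $\mathcal X$ and confines it to a finite-dimensional subspace, to which we compress $M$. ∎

### B. Symmetric spectra are measured by their inscribed ball

The infimum in Eq. (1) is often easy to compute. The following is proved in Appendix A.

**Proposition 2.**

1. *If $\Omega$ and $B$ are invariant under permutations and sign changes of the coordinates, and $r$ is the Euclidean inradius of $\Omega$, then*
$$\tau(\Omega,B)=r\sqrt N\,\big(\mathbb E\|\xi\|_B^2\big)^{1/2}.$$
2. *If $\Omega=\prod_k[-K_k,K_k]$ and $B=\{\|\omega\|_1\le\frac12\}$, then $\tau(\Omega,B)=\Theta\big((\sum_kK_k^{2/3})^{3/2}\big)$.*
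3. *Every body satisfies $\sqrt N\le\tau(\Omega,\Omega)\le N$.*

Part 1 gives the following values of $\tau$, up to constant factors.

| Target frequencies | Layers ($\ell_\infty$) | Weights ($\ell_2$) | Rotations ($\ell_1$) |
|---|---|---|---|
| $\lVert\omega\rVert_\infty\le K$ | $K\sqrt{N\ln N}$ | $KN$ | $KN^{3/2}$ |
| $\lVert\omega\rVert_2\le K$ | $K\sqrt{N\ln N}$ | $KN$ | $KN^{3/2}$ |
| $\lVert\omega\rVert_1\le K$ | $K\sqrt{\ln N}$ | $K\sqrt N$ | $KN$ |

The first two rows agree, although the ball fills a vanishing fraction of the box. The diagonal of the table shows that both ends of the range in part 3 occur, the lower one up to a logarithm.

## III. No quantum model does much better

**Theorem.** *There is an absolute constant $c>0$ such that, for all $N\ge2$, all bodies $\Omega,B\subset\mathbb R^N$ and all $R\ge1$,*
$$
\frac{c\,\tau(\Omega,B)}{\ln^3N\,\ln(NR)}\ \le\ L^*(\Omega,B,R)\ \le\ 16\,\tau(\Omega,B).
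$$

The upper bound is Proposition 1 with $\eta=1/3$. The lower bound comes from a classification problem that a target solves with a large margin, but on which every cheap model is nearly blind. Write $P_E$ for the orthogonal projection onto a subspace $E$.

**Proposition 3.** *There are absolute constants $0<c_2<1$ and $C_2\ge2$ with the following property. Let $E$ have dimension $n\ge2$, suppose that $\mathbb D\cap E\subset\Omega$, and let $d$ be an integer with $C_2\ln n\le d\le c_2n$. Then there are $g\in\mathcal F(\Omega)$ and finitely supported distributions $\pi_\pm$, with $\pm g\ge0.9$ on the support of $\pi_\pm$, such that every model of cost*
$$
L\le\frac{c_2\,n^{3/2}}{d\sqrt{\ln d}\;w(P_EB)}
$$
*satisfies $|\mathbb E_{\pi_+}f-\mathbb E_{\pi_-}f|\le e^{-d}\|M\|$.*

Equivalently, the two class-averaged output states of any such circuit are within $e^{-d}$ in trace norm. The frequencies of $g$ may lie deep inside the model's spectrum, so the proof has to use the structure of the circuit. It has three parts.

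First, take any sufficiently spread-out distribution on a hypercube and reweight it slightly by a random polynomial of degree $d$. We show that no cheap circuit notices, even one chosen with knowledge of the polynomial (Appendix B). For this we construct a notion of *level* on functions of the input, adapted to $B$, which encoding blocks change slowly. Multiplication by the polynomial mostly changes the level by a large amount. It follows that its level-lowering part almost commutes with the circuit.

Second, we repeat the reweighting polynomially many times (Appendix C). The distribution moves to where the sum of the polynomials is large, while remaining indistinguishable from the uniform one. That sum yields the target.

Third, convex duality shows that a large value of $\tau$ forces a subspace $E$ on which Proposition 3, or an elementary one-dimensional argument, applies (Appendices A and D).

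## IV. Practical implications for quantum machine learning

*1.* The accessible frequencies overstate which function classes are available. Up to logarithms, $L$ Pauli layers cover a permutation- and sign-invariant convex spectrum exactly when its inradius is at most $L/\sqrt N$.

*2.* Large observables make up for very little encoding. Covering $\mathcal F(\Omega)$ at cost $L$ requires $\ln R\ge c\tau/(L\ln^3N)-\ln N$. For any encoding, covering the convex hull of its own symmetric spectrum with a bounded number of repetitions requires a norm exponential in $\sqrt N/\ln^3N$.

*3.* Processing several shots nonlinearly does not avoid the bound. Running a circuit of cost $L$ for $S$ shots and mapping the outcomes to $[-1,1]$ is a model of cost $SL$ with $\|M\|\le1$. Covering the class in this way needs $SL\ge c\tau/\ln^4N$.

*4.* If feature $k$ has bandwidth $K_k$, the best Gaussian probe for the rotation count gives it a frequency range proportional to $K_k^{2/3}$. By the theorem, this allocation is optimal among all models with polynomial norm, up to logarithms.

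*5.* For covering a whole class $\mathcal F(\Omega)$ with polynomial norm, re-uploading saves at most a factor $O(\ln^4N)$ over a single block. Its benefits must be sought in particular targets, or in resources we have not counted, such as qubits and trainable gates.

## V. Conclusion

We have determined, up to logarithmic factors, how much data encoding is needed to express all bounded functions with a given convex spectrum. The answer is Eq. (1), and a Gaussian estimate of the input attains it.

Several questions remain. We have not closed the logarithmic gap. Our hard distributions are far from uniform, so the theorem does not settle mean-square approximation under uniform data. Integer frequencies form a smaller target class, for which the cost could be lower. Finally, blocks with non-commuting generators can be Trotterised into our setting, but we do not know whether this accounts for their cost tightly.

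## Appendix A: The geometry of $\tau$

Let $\mathcal Q$ be the set of $Q\succeq0$ with $v^TQv\le h_\Omega(v)^2$ for all $v$. It is compact and convex, and it is the set in the definition of $b_\Omega$. We often use that the expectation of a convex function of a centred Gaussian vector increases with the covariance.

**Lemma 1.** *For every $\Sigma\succ0$ there are finitely many vectors $v_i$ with $\sum_iv_iv_i^T\succeq\Sigma$ and $\sum_ih_\Omega(v_i)^2\le b_\Omega(\Sigma)^2$. Moreover, $b_\Omega^2$ and $p_B$ are convex functions of $\Sigma$.*

*Proof.* The set of symmetric matrices dominated by an element of $\operatorname{conv}\{vv^T:h_\Omega(v)\le1\}$ is closed and convex. Suppose that $\Sigma/b_\Omega(\Sigma)^2$ lies outside it. A separating matrix must be positive semidefinite, and after scaling it is some $Q\in\mathcal Q$ with $\operatorname{tr}(Q\Sigma)>b_\Omega(\Sigma)^2$. This is impossible.

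The function $b_\Omega^2$ is a maximum of linear functions. For $p_B$, write $\Sigma_j=GD_jG^T$ for $j=0,1$, with $D_j$ diagonal, and let $D_u=(1-u)D_0+uD_1$. Then $p_B(GD_uG^T)$ is the $L^2$ norm of $\|G^{-T}D_u^{-1/2}\xi\|_B$. Entrywise,
$$D_u^{-1/2}\le(1-u)D_0^{-1/2}+uD_1^{-1/2}.$$
Monotonicity in the covariance and the triangle inequality give convexity. ∎

*Proof of Proposition 2.* By Lemma 1, we may average $\Sigma$ over any finite orthogonal group that preserves both bodies.

In part 1 this gives $\Sigma=I$, up to scale. Averaging $Q$ in the same way gives $b_\Omega(I)^2=Nr^2$.

In part 2 we may take $\Sigma=\operatorname{diag}(\sigma_k^2)$. Then $b_\Omega^2=\sum_kK_k^2\sigma_k^2$ and $p_B=\Theta(\sum_k1/\sigma_k)$. By Hölder's inequality,
$$\Big(\sum_kK_k^2\sigma_k^2\Big)^{1/2}\sum_k\frac1{\sigma_k}\ge\Big(\sum_kK_k^{2/3}\Big)^{3/2},$$
with equality when $1/\sigma_k\propto K_k^{2/3}$.

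For the lower bound in part 3, change coordinates so that a given $\Sigma$ becomes $I$. Lemma 1 gives $\|\omega\|_2^2\le\sum_i(\omega\cdot v_i)^2\le b_\Omega(I)^2\|\omega\|_\Omega^2$. Hence $b_\Omega(I)\,p_\Omega(I)\ge\sqrt N$.

For the upper bound, put $\Omega$ in John's position. Then $\mathbb D\subset\Omega$, and $I=\sum_ia_iu_iu_i^T$ with $h_\Omega(u_i)=1$, $a_i>0$ and $\sum_ia_i=N$. So $b_\Omega(I)^2\le N$ and $p_\Omega(I)^2\le N$. ∎

For an $N\times N$ matrix $y$, put $\ell(y)=(\mathbb E\|y\xi\|_B^2)^{1/2}$. Pisier's bound on the $K$-convexity constant [15, Chapters 2 and 3] states that, for $N\ge2$ and every matrix $z$,
$$
\mathbb E\,h_B(z\xi)\le C\ln N\cdot\sup\{\operatorname{tr}(z^Ty):\ell(y)\le1\}. \tag{A1}
$$
The next argument adapts the usual construction of the $\ell$-position.

**Lemma 2.** *After an invertible linear change of coordinates, $\mathbb D\subset\Omega$ and there is a subspace $E$, of some dimension $n\ge1$, with*
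$$
w(P_EB)\le C(\ln N)^{5/2}\,n^{3/2}/\tau(\Omega,B).
$$

*Proof.* The set $\{\Sigma\succ0:p_B(\Sigma)\le1\}$ is convex and $\mathcal Q$ is compact and convex. By the minimax theorem, there is $Q\in\mathcal Q$ with $\operatorname{tr}(Q\Sigma)\,p_B(\Sigma)^2\ge\tau^2$ for all $\Sigma\succ0$. Averaging $Q$ with a positive definite element of $\mathcal Q$ makes it invertible and loses at most a factor $2$.

Change coordinates so that $Q=I$. Then $\mathbb D\subset\Omega$. Writing $\Sigma^{-1}=uu^T$, we obtain
$$
\tau':=\min_u\ \ell(u)\,\|u^{-1}\|_{\rm HS}\ge\tau/\sqrt2 .
$$
The minimum is attained by compactness. By scaling and polar decomposition, we may take the minimiser to satisfy $u\succ0$ and $\ell(u)=1$.

For any $y$ and small $\eta>0$,
$$
\ell(u+\eta y)\le1+\eta\,\ell(y),\qquad
\|(u+\eta y)^{-1}\|_{\rm HS}=\tau'-\eta\operatorname{tr}(u^{-3}y)/\tau'+O(\eta^2).
$$
Minimality gives $\operatorname{tr}(u^{-3}y)\le\tau'^2\ell(y)$. By (A1), $\mathbb E\,h_B(u^{-3}\xi)\le C\tau'^2\ln N$.

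Let $\sigma_1\ge\dots\ge\sigma_N$ be the eigenvalues of $u^{-1}$. Since $\sum_j\sigma_j^2=\tau'^2$, some $n$ has $n\sigma_n^2\ge\tau'^2/(1+\ln N)$. Let $E$ be spanned by the first $n$ eigenvectors. Then $u^{-6}\succeq\sigma_n^6P_E$, so $w(P_EB)\le C\tau'^2\ln N/\sigma_n^3$. This is the claimed bound. ∎

## Appendix B: One random reweighting is invisible

Let $s$ be uniform on $\{\pm1\}^n$. Fix a small absolute constant $\varepsilon$ and a body $\mathcal K\subset\mathbb R^n$ with $w(\mathcal K)\le\varepsilon$. Call $F(s)$ *admissible* if it is a model with input $s$, with $\|M\|\le1$ and with cost at most $\varepsilon n/2$ relative to $\mathcal K$. Define the seminorm
$$
\|\phi\|_*=\sup_{F\text{ admissible}}|\mathbb E_s[F(s)\phi(s)]| .
$$
It satisfies $|\mathbb E_s\phi|\le\|\phi\|_*\le\mathbb E_s|\phi|$.

Let $J$ be a tensor of order $d$ with independent standard Gaussian entries, and put
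$$
Z(s)=n^{-d/2}\sum_{j_1,\dots,j_d}J_{j_1\dots j_d}\,s_{j_1}\cdots s_{j_d}.
$$
For each $s$ this is a standard Gaussian variable.

**Lemma 3.** *There are absolute constants $\varepsilon\in(0,\frac14)$ and $c_1,C_1>0$ such that the following holds whenever $n\ge2$ and $C_1\ln n\le d\le c_1n$. If $0<\mu(s)\le e^{\varepsilon n}$ and $\mathbb E_s\mu=1$, then $\mathbb E_J\|Z\mu\|_*\le e^{-2d}$.*

*Proof.* Set
$$
t=e^{20},\qquad\kappa=(et)^{-2},\qquad k_0=\lfloor\kappa n\rfloor,\qquad\zeta=e^{-k_0},\qquad\theta=20d/k_0 ,
$$
so that $\zeta^\theta=t^{-d}$. We choose $\varepsilon$ small in terms of $\kappa$, then $c_1$ small, and then $C_1$ large. This makes $n$ and $d$ large and $\theta\le1/8$.

We work in the space $L^2(\mu)$, of dimension $2^n$, on which functions of $s$ act by multiplication. Let $\Pi$ be the projection onto the constant function $1$, and let $E_\omega$ be multiplication by $e^{-\mathrm i\omega\cdot s}$.

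**Step 1: a weight operator.** Let $\nu$ be the probability measure on $\mathbb R^n$ with density proportional to $e^{-\|\omega\|_{\mathcal K}}$. Define two commuting unital positive maps,
$$
\Phi(A)=\frac1n\sum_js_jAs_j,\qquad\Psi(A)=\int E_\omega AE_\omega^\dagger\,d\nu(\omega).
$$
The operator $\Phi^k(\Pi)$ has kernel $(s\cdot s'/n)^k$. The Schur test and Khintchine's inequality give $\|\Phi^k(\Pi)\|\le e^{\varepsilon n}(k/n)^{k/2}$. Hence $t^k\|\Phi^k(\Pi)\|\le e^{\varepsilon n-k}$ for $0\le k\le k_0$. Put
$$
V_0=\tfrac14e^{-\varepsilon n}\sum_{k=0}^{k_0}t^k\,\Psi\Phi^k(\Pi),\qquad V=V_0+\zeta I .
$$
Then $\zeta I\preceq V\preceq I$. Shifting the summation index gives $\Phi(V_0)\preceq V_0/t+\zeta I/4$. Iterating, and using $\zeta I\preceq\zeta^\theta V^{1-\theta}$, we get
$$
\Phi^d(V)\preceq t^{-d}V+2\zeta I\preceq3t^{-d}V^{1-\theta}. \tag{B1}
$$

Translation by $\omega$ changes the density of $\nu$ by a factor of at most $e^{\|\omega\|_{\mathcal K}}$. Thus $E_\omega VE_\omega^\dagger\preceq e^{\|\omega\|_{\mathcal K}}V$. Operator monotonicity of the powers in $[0,1]$, together with taking adjoints, gives
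$$\|V^{-z}E_\omega V^z\|\le e^{|z|\,\|\omega\|_{\mathcal K}}\qquad\text{for real }|z|\le\tfrac12 .$$

For $a=0,\dots,k_0$, let $P_a$ be the spectral projection of $V$ for $(e^{-a-1},e^{-a}]$. We call $a$ the level. Put $D=\sum_ae^aP_a$, so that $V^{-1}/e\preceq D\preceq V^{-1}$.

A circuit acts on the tensor product of $L^2(\mu)$ with its own register. An encoding block is then a direct sum of operators $E_\omega$, while the other gates and $M$ commute with $V$. So any product $O$ of such factors, with total cost $u$, satisfies
$$
\|D^zOD^{-z}\|\le e^{|z|(u+1)},\qquad|z|\le\tfrac12 . \tag{B2}
$$

**Step 2: a starting state of low level.** Let $\varphi_\omega=E_\omega1$, and let $\rho=\Psi(\Pi)$ be the $\nu$-average of these unit vectors as a density matrix. We claim that
$$
e^{\theta(\varepsilon n+2)}\operatorname{tr}(\rho D^{2\theta})\le2e^d . \tag{B3}
$$

Under $\nu$, the norm $\|\omega\|_{\mathcal K}$ has the Gamma$(n,1)$ distribution. Hence $\omega\in2n\mathcal K$ except with probability $e^{-n/4}$. Sudakov's inequality [15] says that a set of Gaussian width $w$ is covered by $\exp(Cw^2/r^2)$ Euclidean balls of radius $r$. So $2n\mathcal K$ is covered by $e^{C\varepsilon n}$ balls of radius $\sqrt{\varepsilon n}$.

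If $\|\omega\|_2^2\le\varepsilon n$, expand $e^{-\mathrm i\omega\cdot s}=\prod_j(\cos\omega_j-\mathrm is_j\sin\omega_j)$. The squared coefficients of the monomials of degree above $4\varepsilon n$ sum to at most
$$
e^{-4\varepsilon n}\prod_j\big(1+(e-1)\sin^2\omega_j\big)\le e^{-2\varepsilon n}.
$$
This part therefore has squared norm at most $e^{-\varepsilon n}$ in $L^2(\mu)$.

Consider the span of the products of a monomial of degree at most $4\varepsilon n$ with $\varphi_\omega$, where $\omega$ is a centre of the covering. It has dimension at most $e^{\delta n}$ with $\delta=C\varepsilon\ln(1/\varepsilon)$, and it carries all but $2e^{-\varepsilon n}$ of the trace of $\rho$. So the eigenvalues of $\rho$ beyond the largest $e^{\delta n}$ sum to at most $2e^{-\varepsilon n}$.

Since $V\succeq\frac14e^{-\varepsilon n}\rho+\zeta I$, operator monotonicity and Hölder's inequality give
$$
\operatorname{tr}(\rho D^{2\theta})\le\operatorname{tr}\Big[\rho\big(\tfrac14e^{-\varepsilon n}\rho+\zeta I\big)^{-2\theta}\Big]\le\big(4e^{(\varepsilon+\delta)n}\big)^{2\theta}+2e^{-\varepsilon n}t^{2d}.
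$$
The last term is at most $1$ when $c_1$ is small. Since $\theta n\le40d/\kappa$, a small enough $\varepsilon$ gives (B3).

**Step 3: the lowering part of $Z$.** Define
$$
X=\sum_{a<b}P_aZP_b+\tfrac12\sum_aP_aZP_a,\qquad Y=D^{1/4-\theta}XD^{-1/4-\theta},
$$
so that $Z=X+X^\dagger$. From $P_b\preceq e^{b+1}V$ and (B1), for all $a,b$,
$$
\|P_a\Phi^d(P_b)P_a\|\le\min\{1,\ 9t^{-d}e^{b-a+\theta a}\}. \tag{B4}
$$

A Gaussian series $A=\sum_i\xi_iA_i$ of $m\times m$ matrices satisfies $\mathbb E\|A\|\le\sqrt{2v\ln(2m)}$, where $v$ is the larger of $\|\mathbb EAA^\dagger\|$ and $\|\mathbb EA^\dagger A\|$ [16]. For $A=P_aZP_b$, these two matrices are $P_a\Phi^d(P_b)P_a$ and $P_b\Phi^d(P_a)P_b$. For $a\le b$, Eq. (B4) gives
$$\sqrt v\le v^{1/4}\le\sqrt3\,t^{-d/4}e^{(b-a)/4+\theta b/4}.$$
The corresponding block of $Y$ carries the factor $e^{-(b-a)/4-\theta(a+b)}$. There are at most $n^2$ blocks, so
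$$
\mathbb E_J\|Y\|\le4n^{5/2}e^{-5d}. \tag{B5}
$$

For a fixed vector $\varphi$, use the Cauchy–Schwarz inequality over $b$, and then (B4) with $a$ and $b$ exchanged:
$$
\mathbb E_J\|X\varphi\|^2\le n\sum_{a\le b}\langle\varphi|P_b\Phi^d(P_a)P_b|\varphi\rangle\le9n^2e^{-20d}\langle\varphi|D^{2\theta}|\varphi\rangle . \tag{B6}
$$

**Step 4: moving $X$ through the circuit.** Let $O$ be a part of a circuit with cost at most $1$. It commutes with $Z$, since both act pointwise in $s$. Therefore
$$[X,O]=-[X^\dagger,O].$$
Put $A=D^{-\theta}[X,O]D^{-\theta}$. The left-hand form of the commutator gives
$$
D^{1/4}AD^{-1/4}=Y\big(D^{1/4+\theta}OD^{-1/4-\theta}\big)-\big(D^{1/4-\theta}OD^{-1/4+\theta}\big)Y ,
$$
which has norm at most $2e\|Y\|$ by (B2). The right-hand form expresses $D^{-1/4}AD^{1/4}$ in the same way through $Y^\dagger$, with the same bound. The three-lines theorem, applied to $z\mapsto D^zAD^{-z}$, gives
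$$
\|D^{-\theta}[X,O]D^{-\theta}\|\le2e\|Y\| . \tag{B7}
$$

Now let $F$ be admissible, and let $G=U^\dagger MU$ be the associated operator, of total cost at most $\varepsilon n$. Because $S(x)=S(ux)S((1-u)x)$, we can cut $G$ into at most $n$ factors of cost at most $1$.

Write $\varphi=\varphi_\omega\otimes|0\rangle$. Since $|\varphi_\omega(s)|=1$, for every $\omega$ we have
$$
\mathbb E_s[FZ\mu]=\langle\varphi|ZG|\varphi\rangle=\langle\varphi|[X,G]|\varphi\rangle+\langle\varphi|GX|\varphi\rangle+\langle\varphi|X^\dagger G|\varphi\rangle .
$$
Expand $[X,G]$ by the Leibniz rule. Apply (B7) to the factor inside the commutator, and (B2) with $z=\theta$ to the products on either side of it. This yields
$$
|\mathbb E_s[FZ\mu]|\le2en\,\|Y\|\,e^{\theta(\varepsilon n+2)}\|D^\theta\varphi_\omega\|^2+2\|X\varphi_\omega\| .
$$

The right-hand side does not depend on $F$. Average it over $\omega\sim\nu$ and over $J$. The operators $V$ and $D$ do not depend on $J$, so (B3), (B5) and (B6) give
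$$
\mathbb E_J\|Z\mu\|_*\le Cn^{7/2}e^{-4d}+Cne^{-9d}\le e^{-2d}. \qquad∎
$$

## Appendix C: Proof of Proposition 3

Identify $E$ with $\mathbb R^n$, and take $\mathcal K=\varepsilon\,P_EB/w(P_EB)$. We choose $c_2$ small and $C_2$ large enough for Lemma 3 and for the estimates below.

**Accumulating the reweightings.** Put $m=n^2$, $\lambda=\varepsilon\sqrt n/4$ and $\beta=\lambda/\sqrt m$. Let $Z_1,\dots,Z_m$ be independent copies of $Z$, and define
$$
\mu_k^\pm=\prod_{i\le k}(1\pm\beta Z_i),\qquad H=\frac{Z_1+\dots+Z_m}{\sqrt m}.
$$
Let $\mathcal G_k$ be the event that, for all $i\le k$ and all $s$,
$$
|Z_i(s)|\le2\sqrt n,\qquad|Z_1(s)+\dots+Z_i(s)|\le2\sqrt{mn}.
$$
A union bound gives $\Pr(\mathcal G_m)\ge1-4me^{-n}$.

On $\mathcal G_k$ we have $|\beta Z_i|\le\frac12$ for $i\le k$, and $0<\mu_k^\pm\le e^{2\lambda\sqrt n}=e^{\varepsilon n/2}$. Let $z=\mathbb E_s\mu_k^\pm$. If $z\ge e^{-\varepsilon n/2}$, apply Lemma 3 to $\mu_k^\pm/z$. Otherwise, bound $\|\cdot\|_*$ by the $L^1$ norm. In both cases,
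$$
\mathbb E_{Z_{k+1}}\|Z_{k+1}\mu_k^\pm\|_*\le e^{-2d}z+e^{-\varepsilon n/2}.
$$

Also $\mathbb E[1_{\mathcal G_k}z]\le1$. To see this, drop the conditions on the partial sums, and use that the $Z_i$ are independent and symmetric. Summing the increments $\mu^\pm_{k+1}-\mu^\pm_k=\pm\beta Z_{k+1}\mu^\pm_k$ gives
$$
\mathbb E\big[1_{\mathcal G_m}\|\mu_m^\pm-1\|_*\big]\le2m\beta e^{-2d}\le2n^{3/2}e^{-2d}. \tag{C1}
$$

We need two more events of high probability.

- By the lower tail bound for $\chi^2$ variables, $\sum_iZ_i(s)^2\ge3m/4$ for all $s$, except with probability $2^ne^{-m/64}$.
- Write $H(s)=\tilde H(s/\sqrt n)$, where $\tilde H(u)=\langle J,u^{\otimes d}\rangle$ for a standard Gaussian tensor $J$. Then $\max_{\mathbb D}|\tilde H|\le5\sqrt{n\ln d}$, except with probability $2d^{-n}$.

For the second event, Kellogg's inequality shows that $\tilde H$ has Lipschitz constant at most $d\max_{\mathbb D}|\tilde H|$ on $\mathbb D$. Its maximum is therefore at most twice its maximum on a $1/(2d)$-net of the sphere. Such a net has at most $(5d)^n$ points, and a union bound at height $\sqrt{6n\ln d}$ gives the claim.

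By (C1) and Markov's inequality, we can fix an outcome for which $\mathcal G_m$ and both events hold, and
$$
\|\mu_m^+-1\|_*+\|\mu_m^--1\|_*\le16n^{3/2}e^{-2d}.
$$

For $|u|\le\frac12$ we have $\ln(1+u)\le u-u^2/3$. Hence $\mu_m^\pm\le\exp(\pm\lambda H-\lambda^2/4)$. On the set where $\pm H\le\lambda/8$, this is at most $e^{-\lambda^2/8}\le e^{-2d}$.

Let $\pi_\pm$ be $\mu_m^\pm$ restricted to $\{\pm H>\lambda/8\}$ and normalised. The restriction changes each density by at most $e^{-2d}$ in $L^1$. Normalising at most doubles the distance from $1$, because $|\mathbb E_s\phi|\le\|\phi\|_*$. Thus
$$
\|\pi_+-\pi_-\|_*\le36n^{3/2}e^{-2d}\le e^{-d}. \tag{C2}
$$

**The target.** The polynomial $\tilde H/(5\sqrt{n\ln d})$ is bounded by $1$ on $\mathbb D$. At the points $s/\sqrt n$ with $s$ in the support of $\pi_\pm$, it has sign $\pm$ and modulus at least $\gamma=\varepsilon/(160\sqrt{\ln d})$.

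By Jackson's theorem, there is a polynomial of degree $O(1/\gamma)$ that maps $[-1,1]$ into itself, is at least $0.9$ on $[\gamma,1]$, and is at most $-0.9$ on $[-1,-\gamma]$. Composing the two gives a polynomial $T$ of degree at most $\Delta=\lceil Cd\sqrt{\ln d}\rceil$. It satisfies $|T|\le1$ on $\mathbb D$, and $\pm T(s/\sqrt n)\ge0.9$ on the support of $\pi_\pm$.

The map
$$
\chi(y)=y\,\frac{\sin\|y\|_2}{\|y\|_2}
$$
sends $\mathbb R^n$ into $\mathbb D$. It extends to an entire map bounded by $C(1+\|z\|_2)e^{\|\operatorname{Im}z\|_2}$, because $|\operatorname{Im}\sqrt{z\cdot z}|\le\|\operatorname{Im}z\|_2$. By the Paley–Wiener–Schwartz theorem,
$$
g(x)=T\big(\chi(P_Ex/\Delta)\big)
$$
has its Fourier transform supported in $\mathbb D\cap E$. So $g\in\mathcal F(\Omega)$.

Place the data at $x(s)=\pi\Delta s/(2\sqrt n)\in E$. Then $g(x(s))=T(s/\sqrt n)$, so the images of $\pi_\pm$ have the required margin.

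On these points, a model of cost $L$ relative to $B$ is a model with input $s$. Its cost relative to $\mathcal K$ is at most
$$
\frac{\pi\Delta}{2\sqrt n}\cdot\frac{w(P_EB)}{\varepsilon}\cdot L .
$$
Under the hypothesis on $L$, this is at most $\varepsilon n/2$. Hence $f/\|M\|$ is admissible, and (C2) completes the proof. ∎

## Appendix D: Proof of the theorem

Only the lower bound remains. Choose coordinates and a subspace $E$ of dimension $n$ as in Lemma 2. Put $d=\lceil C_2\ln(NR)\rceil$, and suppose that
$$
L\le\frac{c\,\tau}{\ln^3N\,\ln(NR)}
$$
for a sufficiently small $c$. We exhibit a target and a bounded set on which no model of cost $L$ with $\|M\|\le R$ has error at most $0.39$.

**Case $d\le c_2n$.** Here $\ln d\le\ln N$, so Lemma 2 shows that $L$ satisfies the hypothesis of Proposition 3. A model within $0.39$ of $g$ on the supports of $\pi_\pm$ would have $\mathbb E_{\pi_+}f-\mathbb E_{\pi_-}f>1$. Proposition 3 bounds this difference by $Re^{-d}<1$.

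**Case $n<d/c_2$.** Averaging over the unit sphere of $E$ gives a unit vector $v$ with
$$
h_B(v)\le\frac{2w(P_EB)}{\sqrt n}\le\frac{Cd(\ln N)^{5/2}}{\tau}.
$$
The function $u\mapsto f(uv)$ therefore has frequencies of modulus at most $2Lh_B(v)\le\frac12$. Since $v\in\mathbb D\subset\Omega$, the target $g(x)=\cos(v\cdot x)$ lies in $\mathcal F(\Omega)$.

Let $k$ be a Fejér kernel, that is, a probability density on $\mathbb R$ whose Fourier transform vanishes outside $(-\frac12,\frac12)$. Then
$$
\int k(u)\,e^{\mathrm iu}\big(g(uv)-f(uv)\big)\,du=\tfrac12 .
$$
An error of at most $0.39$ for $|u|\le u_0$ would give $\frac12\le0.39+(R+1)\int_{|u|>u_0}k$. This fails for a large enough $u_0$, depending only on $R$. ∎

**Finite Fourier sums.** Let $\operatorname{sinc}u=\sin(\pi u)/(\pi u)$. For $g\in\mathcal F(\Omega)$ and $\eta>0$, define
$$
g_\eta(x)=\sum_{j\in\mathbb Z^N}g(x+j/\eta)\prod_k\operatorname{sinc}^2(\eta x_k+j_k).
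$$
The weights sum to one, so $g_\eta$ is a periodic function with values in $[-1,1]$. Its frequencies lie in $\Omega+2\pi\eta[-1,1]^N$, so it is a finite Fourier sum. As $\eta\to0$, it converges to $g$ uniformly on bounded sets. After a dilation of $x$ by a factor tending to one, its frequencies lie in $\Omega$. Since $0.39>1/3$, the hard target above can be replaced by such a finite sum.
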